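# When policy iteration forgets its initial gain: discrete-time systems with additive and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how long exact policy iteration remembers its initial gain. The setting is linear quadratic control of a fixed mean-square stabilizable system with multiplicative noise and positive definite weights. For reachable single-input systems with $n$ states, the cost after $n$ iterations is shown to be bounded independently of the initial gain, and $n$ cannot be lowered in general. The bound also holds for generic systems with $p$ multiplicative noises and at most $p+1$ inputs. For these systems, one discount threshold makes all iterates from the $n$th onward stabilizing, whatever the initial gain. For generic systems with any number of inputs, the iteration count is at most doubly logarithmic in the initial cost. Two examples show that structural assumptions are needed. On a three-state system, every discount factor in $[1/2,1)$ allows arbitrarily many destabilizing iterates from a stabilizing start. On a seven-state system, the undiscounted iteration can need logarithmically many steps, so the known general bound has the right order.

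## I. Introduction

Policy iteration (PI) underlies many reinforcement learning methods for the linear quadratic regulator (LQR). Its monotone and locally quadratic convergence goes back to Hewer [1], and the theory for stochastic systems is developed in [2]. Lai, Xiong and Shu [3] studied discounted PI under additive and multiplicative noises, together with an equivalent model-free form. Their convergence result starts from an admissible, that is, mean-square stabilizing, gain. It asserts that the iterates stay admissible if the discount factor is large enough. A learner may have little choice about the initial gain. It is therefore natural to ask whether the discount threshold and the number of iterations can be chosen for the system alone.

The existing global estimates depend on the initial gain. Linear convergence was proved in [4]–[6] for deterministic systems and in [7] for multiplicative noise. It gives an iteration count that is logarithmic in the initial cost. The authors of [8] computed an explicit local basin of quadratic convergence. For discounted costs, stability of the optimal policy was analyzed in [9]. The authors of [10] showed for deterministic systems that PI becomes stabilizing after a number of steps that is again logarithmic in a bound on the initial cost. For controllable deterministic systems, an elementary comparison with deadbeat control removes this dependence. With multiplicative noise, deadbeat control is usually impossible.

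This paper studies the dependence on the initial gain for a fixed stabilizable system with $n$ states, $m$ inputs and $p$ multiplicative noises. The weights are positive definite, evaluation is exact, and $P^{(i)}$ denotes the $i$th cost matrix. Firstly, $P^{(n)}$ is proved to be uniformly bounded under a geometric condition. The condition is reachability when $m=1$, and it is generic when $m\le p+1$. A uniform discount threshold for the iterates $i\ge n$ follows. Secondly, a weaker condition, generic in all dimensions, is shown to reduce the term $\log\|P^{(0)}\|$ in the iteration count to $\log\log\|P^{(0)}\|$. Finally, examples show that the number $n$ is sharp and that both conclusions can fail without these conditions. The constants in the upper bounds depend on the system and the weights, and they are not explicit.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|x|_X^2=x^\top Xx$. Symmetric matrices carry the semidefinite order. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. A property is *generic* if it holds outside a proper algebraic subset of the space of system matrices.

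## II. Problem description

Consider the system
$$x_{k+1}=A_0x_k+B_0u_k+\sum_{j=1}^p(A_jx_k+B_ju_k)d_{j,k}+w_k, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noises are independent with zero mean. Each $d_{j,k}$ has unit variance, and $w_k$ has a fixed finite covariance. The model of [3] has $p=1$.

The one step cost is $|x|_Q^2+|u|_R^2$ with $Q,R>0$. Throughout, the discount factor satisfies $\gamma\in[1/2,1]$, where $\gamma=1$ corresponds to the average cost. The additive noise does not affect the matrices defined below.

For a tuple $M=(M_0,\dots,M_p)$ of square matrices, put
$$\mathcal V_M(X)=\sum_{j=0}^pM_j^\top XM_j,$$
and let $\rho(M)$ be the spectral radius of $\mathcal V_M$. For a word $\omega=(j_1,\dots,j_k)$, put $M_\omega=M_{j_k}\cdots M_{j_1}$. If a subspace $Z$ is invariant under every $M_j$, then $M|Z$ and $M/Z$ denote the restricted and quotient tuples. On the zero space, set $\rho=0$.

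Three standard facts are used.

1. $\rho(M)<1$ if and only if $\mathcal V_M(X)<X$ for some $X>0$ [2].
2. There is a nonzero $\Sigma\ge0$ with $\sum_jM_j\Sigma M_j^\top=\rho(M)\Sigma$ [11].
3. $\rho(M)=\max\{\rho(M|Z),\rho(M/Z)\}$.

The third follows from $\rho(M)=\lim_k(\sum_{|\omega|=k}\|M_\omega\|_F^2)^{1/k}$ by expanding the off-diagonal block of $M_\omega$ into its $k$ terms.

**Definition 1.** For a policy $u=Lx$, let $M(L)=(\sqrt\gamma(A_j+B_jL))_{j=0}^p$. The gain $L$ is *feasible* if $\rho(M(L))<1$, and *admissible* if $\rho(M(L))<\gamma$.

Admissibility is mean-square stability and does not depend on $\gamma$.

**Assumption 1.** There is an admissible gain $L^\circ$.

This assumption is in force throughout. The iteration under study is that of [3].

> **Algorithm 1 (PI).** Choose a feasible $L^{(0)}$. Given $L=L^{(i)}$, compute $P=P^{(i)}$ and $L^+=L^{(i+1)}$ as follows.
>
> *Policy evaluation:*
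> $$P=Q+L^\top RL+\mathcal V_{M(L)}(P). \tag{2}$$
> *Policy improvement:*
> $$L^+=-\gamma G^{-1}\sum_jB_j^\top PA_j,\qquad G=R+\gamma\sum_jB_j^\top PB_j. \tag{3}$$

Write $M=M(L)$, $M^+=M(L^+)$ and $P^+=P^{(i+1)}$. Equation (3) and completion of squares give
$$RL^++\sqrt\gamma\sum_jB_j^\top PM_j^+=0, \tag{4}$$
$$P=Q+(L^+)^\top RL^++\mathcal V_{M^+}(P)+(L-L^+)^\top G(L-L^+). \tag{5}$$
In particular, $L^+$ is feasible. Define the monotone Riccati operator $T$ by
$$|x|^2_{T(X)}=\min_u\Big\{|x|_Q^2+|u|_R^2+\gamma\sum_j|A_jx+B_ju|_X^2\Big\}.$$
Let $P^*$ be its positive definite fixed point, and let $L^*,G^*$ be given by (3) at $P^*$. The classical comparison [2], [3] reads
$$Q\le P^*\le P^+\le T(P)\le P,\qquad P^{(i)}\le T^i(P^{(0)}). \tag{6}$$

Unless stated otherwise, constants depend only on the system, $Q$ and $R$, and not on $\gamma$ or $L^{(0)}$. The next lemma collects known estimates in this uniform form.

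**Lemma 1.**

1. There are $c>0$ and $\eta\in(0,1)$ with $\|P^{(i)}-P^*\|\le c\eta^i\|P^{(0)}\|$.
2. For each $b$ there is $i_b$ such that $\|P^{(0)}\|\le b$ implies $\|P^{(i_b+k)}-P^*\|\le2^{-2^k}$ for all $k\ge0$.
3. If $(1-\gamma)P^{(i)}<Q$, then $L^{(i)}$ is admissible.

*Proof.* The undiscounted cost matrix of $L^\circ$ bounds $P^*$ for all $\gamma$. Hence $\mathcal V_{M(L^*)}(P^*)\le P^*-Q\le\eta P^*$ for a constant $\eta<1$. Together with $P^+-P^*\le\mathcal V_{M(L^*)}(P-P^*)$, this gives 1).

Next,
$$P^+-P^*=\sum_{k\ge0}\mathcal V_{M^+}^k\big((L^+-L^*)^\top G^*(L^+-L^*)\big).$$
Here $\sum_k\mathcal V_{M^+}^k(Q)\le P^+\le bI$, and (3) is Lipschitz on bounded sets of positive semidefinite matrices. Thus $\|P^+-P^*\|\le c_b\|P-P^*\|^2$ with $c_b\ge1$. Using 1) to bring the error below $1/(2c_b)$ gives 2).

Part 3), which is contained in [3, Lemma 4], follows from $\mathcal V_M(P)\le P-Q<\gamma P$. ∎

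The structural conditions use controlled invariance in the sense of geometric control [12], imposed on all channels simultaneously.

**Definition 2.** A subspace $F$ is *controlled invariant* if for each $x\in F$ there is $u$ such that $A_jx+B_ju\in F$ for all $j$. Put
$$U(F)=\{u:B_ju\in F\text{ for all }j\},\qquad q(F)=m-\dim U(F).$$
A controlled invariant $F\ne\mathbb R^n$, possibly zero, is *actuated* if $U(F)\ne\{0\}$. The two conditions are:

- **(C1)** There is no actuated subspace.
- **(C2)** Every actuated subspace satisfies $q(F)>p\operatorname{codim}F$.

The system is *reachable* if no proper subspace is invariant under all $A_j$ and contains the ranges of all $B_j$.

**Lemma 2.** If $m=1$, then (C1) is equivalent to reachability. If $m\le p+1$, then (C1) and (C2) are equivalent. For all $n,m,p$, condition (C2) is generic.

*Proof.* When $m=1$, the condition $U(F)\neq\{0\}$ says that $F$ contains every $B_j$. Such an $F$ is controlled invariant exactly when it is invariant under every $A_j$.

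When $m\le p+1$, an actuated subspace has $q(F)\le m-1\le p$, and therefore violates (C2).

Finally, let $F$ violate (C2), with $\dim F=k$, $r=n-k\ge1$ and $q=q(F)\le\min\{m-1,pr\}$. By controlled invariance, the map
$$F\times\mathbb R^m\to(\mathbb R^n/F)^{p+1},\qquad(x,u)\mapsto(A_jx+B_ju\bmod F)_j$$
has rank $q$. For fixed $F$, its matrix is a surjective linear function of the system matrices. The rank condition therefore has codimension
$$((p+1)r-q)(k+m-q)\ge r(k+1).$$
The subspaces $F$ form a manifold of dimension $rk$. Hence the systems violating (C2) form a semialgebraic set of positive codimension, which lies in a proper algebraic set [13]. ∎

## III. A uniform bound after $n$ iterations

The idea of this section is to send the initial cost to infinity and count the marginally stable modes of the limiting closed loops.

A maximal chain of invariant subspaces puts a tuple $M$ in block triangular form. By the Jordan–Hölder theorem, the diagonal tuples are unique up to order and simultaneous similarity. When $\rho(M)\le1$, let $\nu(M)$ be the total dimension of the diagonal tuples with $\rho=1$. Then
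$$0\le\nu(M)\le n,\qquad\nu(M)=\nu(M|Z)+\nu(M/Z),$$
and $\nu(M)=0$ exactly when $\rho(M)<1$.

The following lemma is a version of the familiar decomposition of a completely positive map into recurrent and transient parts; see [14].

**Lemma 3.** Suppose that $\sum_jN_j^\top N_j\le I$. Let $Z$ be the largest invariant subspace contained in $\ker(I-\sum_jN_j^\top N_j)$. Then $\rho(N/Z)<1$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $Z^\perp$. Clearly $\rho(N/Z)\le1$. If equality holds, there is a nonzero $\Sigma\ge0$ with range in $Z^\perp$ and $\Sigma=\sum_j\Pi N_j\Sigma N_j^\top\Pi$. Thus
$$\operatorname{tr}\Sigma=\sum_j\|\Pi N_j\Sigma^{1/2}\|_F^2\le\sum_j\|N_j\Sigma^{1/2}\|_F^2\le\operatorname{tr}\Sigma.$$
Equality in the first inequality gives $\Sigma=\sum_jN_j\Sigma N_j^\top$, so the range of $\Sigma$ is invariant. Equality in the second puts this range in $\ker(I-\sum_jN_j^\top N_j)$. The range therefore lies in $Z\cap Z^\perp$, a contradiction. ∎

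Below, $t$ indexes different runs of Algorithm 1, with discount factors $\gamma_t$.

**Lemma 4.** Suppose that $\gamma_t$, the feasible gains $L_t$ and their improvements $L_t^+$ converge, while $\|P_t\|\to\infty$. Let $M$ and $M^+$ be the limiting closed-loop tuples. Then
$$\nu(M^+)<\nu(M),$$
and $\|P_t^+\|=o(\|P_t\|)$ along a subsequence.

*Proof.* Subsequences are taken without further mention.

*Step 1: the largest scale of the cost.* Let $P_t/\|P_t\|\to Y\ne0$. Dividing (4) and (5) by $\|P_t\|$ gives
$$\sum_jB_j^\top YM_j^+=0,\qquad\mathcal V_{M^+}(Y)\le Y. \tag{7}$$
So $\ker Y$ is invariant under $M^+$. We claim that
$$\rho(M^+/\ker Y)<1. \tag{8}$$

Apply Lemma 3 on $\mathbb R^n/\ker Y$ with the inner product $Y$. If (8) fails, there is an $M^+$-invariant subspace $\widetilde Z\supsetneq\ker Y$ on which $Y-\mathcal V_{M^+}(Y)$ vanishes.

Let $M^\circ=M(L^\circ)$ at the limiting discount factor. Since $M_j^\circ-M_j^+=\sqrt\gamma B_j(L^\circ-L^+)$, (7) yields
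$$Yz=\sum_j(M_j^\circ)^\top YM_j^+z,\qquad z\in\widetilde Z.$$
Invariance of $\widetilde Z$ allows this identity to be iterated. By the Cauchy–Schwarz inequality,
$$|z|_Y^2=\sum_{|\omega|=k}(M_\omega^\circ z)^\top YM_\omega^+z\le\big(z^\top\mathcal V_{M^\circ}^k(Y)z\big)^{1/2}|z|_Y\longrightarrow0.$$
Hence $\widetilde Z\subseteq\ker Y$. This contradiction proves (8).

Any limit $Y^+$ of $P_t^+/\|P_t\|$ satisfies $0\le Y^+\le Y$ and $Y^+=\mathcal V_{M^+}(Y^+)$. By (8), $Y^+\le\mathcal V_{M^+}^k(Y)\to0$. This proves the second assertion.

*Step 2: normalization of all scales.* Write $P_t=O_tD_tO_t^\top$, where $O_t$ is orthogonal and $D_t$ is diagonal with entries $\lambda_{1,t}\le\dots\le\lambda_{n,t}$. Assume that $O_t\to O$ and that all eigenvalue ratios converge in $[0,\infty]$. Group together the indices whose ratios have finite positive limits.

Set
$$N_{j,t}=D_t^{1/2}O_t^\top M_{j,t}O_tD_t^{-1/2},$$
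and define $N_{j,t}^+$ from $M_{j,t}^+$ by the same transformation. These matrices are bounded by (2) and (5), so we may assume that they converge to $N_j$ and $N_j^+$.

The $(a,b)$ entry of $N_{j,t}$ is $(\lambda_{a,t}/\lambda_{b,t})^{1/2}$ times that of $O_t^\top M_{j,t}O_t$. Both matrices are bounded. Consequently $O^\top M_jO$ is block upper triangular, $N_j$ is block lower triangular, and their diagonal tuples are similar. The same holds with superscript $+$. Therefore
$$\nu(N)=\nu(M),\qquad\nu(N^+)=\nu(M^+).$$

Let $E$ be the coordinate subspace of the last group. It is invariant under both $N$ and $N^+$. The tuple $N^+|E$ is similar to $M^+/\ker Y$, so $\rho(N^+|E)<1$. On the other hand, $Q+L_t^\top RL_t$ is bounded and the eigenvalues in the last group diverge. Hence (2) gives $\mathcal V_{N|E}(I)=I$, so $\rho(N|E)=1$.

*Step 3: counting the marginal modes.* By (5),
$$\sum_j(N_j^+)^\top N_j^++\sum_j(N_j-N_j^+)^\top(N_j-N_j^+)\le I.$$
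Let $Z$ be the subspace of Lemma 3 for $N^+$. The inequality shows that $N_j=N_j^+$ on $Z$. Thus $Z$ is also $N$-invariant, and
$$\nu(N^+)=\nu(N^+|Z)=\nu(N|Z).$$
The two tuples agree on $Z\cap E$, so $\rho(N|Z\cap E)\le\rho(N^+|E)<1$. Since $\rho(N|E)=1$, the tuple induced by $N$ on
$$E/(Z\cap E)\cong(E+Z)/Z$$
has $\rho=1$. Hence $\nu(N/Z)\ge1$, and $\nu(N)>\nu(N^+)$. ∎

It remains to understand unbounded gains. Given numbers $\mu_t\ge\lambda_{\min}(Q)$, call a subspace $F$ *$\mu$-cheap* for matrices $X_t\ge0$ if every $x\in F$ is a limit of vectors $x_t$ with $|x_t|^2_{X_t}=O(\mu_t)$.

**Lemma 5.** Suppose that $P_t\ge Q$ and $\mathcal V_{M(L_t)}(P_t)\le P_t$, and that $\|P_t\|$ and $\|L_t\|$ tend to infinity. Along a subsequence, some actuated subspace is $\mu$-cheap for $P_t$ with $\mu_t=o(\|P_t\|)$.

*Proof.* Let $f_{l,t}$ be orthonormal eigenvectors of $P_t$, with increasing eigenvalues $\lambda_{l,t}$. Assume that $f_{l,t}\to f_l$, that the eigenvalue ratios converge in $[0,\infty]$, and that each $L_tf_{l,t}$ either converges or tends to infinity in norm. Let $a$ be the first index of the latter kind. Assume also that $L_tf_{a,t}/\|L_tf_{a,t}\|\to u$. Put
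$$F=\operatorname{span}\{f_l:\lambda_{l,t}=o(\lambda_{a,t})\}\ne\mathbb R^n.$$

If $y_t\to y$ and $|y_t|^2_{P_t}=o(\lambda_{a,t})$, then $y\in F$. Moreover,
$$|(A_j+B_jL_t)f_{l,t}|^2_{P_t}\le2\lambda_{l,t}.$$
For $f_l\in F$ we have $l<a$, so $u_l=\lim_tL_tf_{l,t}$ exists, and the estimate gives $A_jf_l+B_ju_l\in F$. Thus $F$ is controlled invariant. Taking $l=a$ and dividing the vector by $\|L_tf_{a,t}\|$ gives $B_ju\in F$. Thus $F$ is actuated.

Take $\mu_t=\lambda_{\dim F,t}$ if $F\ne\{0\}$, and $\mu_t=\lambda_{\min}(Q)$ otherwise. ∎

**Theorem 1.** Suppose that (C1) holds. There are constants $c$ and $i_0$ such that, for every $\gamma\in[1/2,1]$ and every feasible $L^{(0)}$,
$$\|P^{(n)}\|\le c,\qquad\|P^{(i_0+k)}-P^*\|\le2^{-2^k}\quad(k\ge0).$$
Under Assumption 1, this covers every reachable single-input system and generic systems with $m\le p+1$.

*Proof.* Since $P\ge L^\top RL$, an unbounded sequence of feasible gains would give an actuated subspace by Lemma 5. Hence the feasible gains are bounded, uniformly in $\gamma$.

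Suppose that $\|P_t^{(n)}\|\to\infty$. Pass to a subsequence on which $\gamma_t$ and $L_t^{(0)},\dots,L_t^{(n)}$ converge, and let $M^{(i)}$ be the limiting tuples. By (6), $\|P_t^{(i)}\|\to\infty$ for every $i\le n$. Lemma 4 gives
$$n\ge\nu(M^{(0)})>\nu(M^{(1)})>\dots>\nu(M^{(n)}).$$
Thus $\nu(M^{(n)})=0$, so $\rho(M^{(n)})<1$. The solutions $P_t^{(n)}$ of (2) then converge, a contradiction.

Lemmas 1 and 2 give the remaining assertions. ∎

**Theorem 2.** Suppose that (C1) holds or that $m=1$. There is $\bar\gamma<1$ such that, for every $\gamma\in(\bar\gamma,1]$ and every feasible $L^{(0)}$, all gains $L^{(i)}$ with $i\ge n$ are admissible.

*Proof.* Under (C1), combine Theorem 1, (6) and Lemma 1, with $\bar\gamma=\max\{1/2,\,1-\lambda_{\min}(Q)/c\}$.

For $m=1$, let $\mathcal R$ be the smallest subspace that contains all $B_j$ and is invariant under all $A_j$. It is invariant under every closed loop. The quotient dynamics do not depend on the gain, and they are mean-square stable by Assumption 1. Admissibility therefore depends only on $L|_{\mathcal R}$.

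If $\mathcal R=\{0\}$, there is nothing more to prove. Otherwise, (2) and (3) restrict to PI for the reachable system on $\mathcal R$, to which the first case applies. ∎

**Remark 1.** For a controllable system with $p=0$, the bound on $P^{(n)}$ is elementary: $T^n(X)$ is at most the cost of deadbeat control, whatever $X$ is. The boundedness of stabilizing gains in that setting is studied in [15].

With noise, the matrix obtained by stacking the blocks $[A_j\ B_j]$ generically has full column rank when $m\le pn$. If $\sigma>0$ is its least singular value, then
$$T^i(sI)\ge(\gamma\sigma^2)^isI.$$
So value iteration does not forget its initialization in any fixed number of steps. The numerical example of [3] has this rank property and is reachable, with $n=2$ and $m=1$. For that example, $P^{(2)}$ is nevertheless bounded over all feasible initial gains.

## IV. A doubly logarithmic bound for generic systems

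When (C1) fails, feasible gains may be unbounded. Under (C2), a large gain itself forces a large decrease of the cost.

**Lemma 6.** Suppose that (C2) holds. Let $T_t$ be the Riccati operator for $\gamma_t$, and let $P_t\ge0$ satisfy $T_t(P_t)\le P_t$. If an actuated subspace is $\mu$-cheap for $P_t$, then $\|T_t^n(P_t)\|=O(\mu_t)$ along a subsequence.

*Proof.* Let $F$ be actuated and $\mu$-cheap for $X_t$, where $T_t(X_t)\le X_t$. Put $k=\dim F$ and $r=n-k$. Choose vectors $f_{l,t}$ that converge to a basis of $F$ and satisfy $|f_{l,t}|^2_{X_t}=O(\mu_t)$.

Consider the homogeneous equations
$$A_jx+B_ju=\sum_{l=1}^k\beta_{jl}f_{l,t},\qquad j=0,\dots,p,$$
in the unknowns $x\in F^\perp$, $u\in U(F)^\perp$ and $\beta$. There are $r+q(F)+(p+1)k$ unknowns and $(p+1)(r+k)$ equations. Since $q(F)>pr$, there is a solution $(x_t,u_t,\beta_t)$ of unit norm. Pass to a limit $(x,u,\beta)$.

If $x=0$, then $u\in U(F)\cap U(F)^\perp$, so $u=0$ and then $\beta=0$. This is impossible, so $x\notin F$. Also $A_jx+B_ju\in F$ for all $j$. Hence $F'=F+\mathbb Rx$ is either actuated or equal to $\mathbb R^n$.

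Using the input $u_t$ in the definition of $T_t$ gives $|x_t|^2_{T_t(X_t)}=O(\mu_t)$. Since $T_t(X_t)\le X_t$, the subspace $F'$ is $\mu$-cheap for $T_t(X_t)$.

Start with $X_t=P_t$ and repeat this construction at most $n$ times. It follows that $\mathbb R^n$ is $\mu$-cheap for $T_t^n(P_t)$. Evaluating this form on vectors converging to an orthonormal basis gives the norm bound. ∎

**Theorem 3.** Suppose that the generic condition (C2) holds. There are $c\ge1$ and $\theta\in(0,1)$ such that, for every $\gamma\in[1/2,1]$ and every feasible $L^{(0)}$,
$$\|P^{(i+n)}\|\le c\|P^{(i)}\|^\theta,\qquad i\ge0. \tag{9}$$
Consequently, for $0<\varepsilon\le1/2$, the accuracy $\|P^{(i)}-P^*\|\le\varepsilon$ is reached within
$$O\big(1+\log\log(3+\|P^{(0)}\|)\big)+\log_2\log_2(1/\varepsilon)$$
iterations.

*Proof.* For large $s$, let $\varphi(s)$ be the supremum of $\|P^{(n)}\|$ over all $\gamma$ and all feasible $L^{(0)}$ with $\|P^{(0)}\|\le s$. By (6), $\varphi(s)\le s$. We first show that $\varphi(s)=o(s)$.

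Otherwise there are runs with $\|P_t^{(0)}\|\to\infty$ and $\|P_t^{(n)}\|\ge\delta\|P_t^{(0)}\|$ for some $\delta>0$. If $L_t^{(0)}$ and $L_t^{(1)}$ are both bounded, this contradicts Lemma 4 and (6).

If one of them is unbounded, Lemma 5 applies to that gain with $P_t=P_t^{(0)}$, by (2) or (5). Lemma 6 and (6) then give $\|P_t^{(n)}\|=o(\|P_t^{(0)}\|)$ along a subsequence. This is again a contradiction.

By the Tarski–Seidenberg theorem, $\varphi$ is semialgebraic. A positive semialgebraic function on a half-line is asymptotic to a positive multiple of a rational power [13]. Since $\varphi(s)=o(s)$, that power is less than one. This proves (9) for large $\|P^{(i)}\|$. Enlarging $c$ covers the remaining values, by (6).

Iterating (9) gives
$$\|P^{(kn)}\|\le c^{1/(1-\theta)}\|P^{(0)}\|^{\theta^k}.$$
The right side is at most $2c^{1/(1-\theta)}$ for some $k=O(1+\log\log(3+\|P^{(0)}\|))$. Lemma 1 completes the proof. ∎

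**Remark 2.** Theorems 1–3 also apply to the model-free iteration of [3] with exact expectations, by the equivalence in [3, Lemma 7]. They do not cover the sampling errors of its least squares implementation.

## V. Examples

In Sections V-B and V-C, there is one scalar multiplicative noise $d$, and $Q$ and $R$ are identity matrices. A prime denotes the next state. The additive noise is omitted.

### A. The number $n$ is sharp

**Proposition 1.** Let $p=0$ and $m=1$, let $(A_0,B_0)$ be controllable, and fix $\gamma$. Then $P^{(n-1)}$ is unbounded over the feasible initial gains. If $\gamma<1$, some feasible initial gain makes $L^{(n-1)}$ inadmissible.

*Proof.* By pole placement, identify $L$ with the characteristic polynomial of $\sqrt\gamma(A_0+B_0L)$. Let $\Omega_i$ be the closure of the set of possible $i$th iterates. By continuity, improvement maps the feasible elements of $\Omega_i$ into $\Omega_{i+1}$.

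We show that, for $i\le n-1$, the set $\Omega_i$ contains $z^ig(z)$ for every real monic Schur polynomial $g$ of degree $n-i$. This is clear for $i=0$.

For the induction step, take $g$ of degree $n-i-1$ and consider $z^i(z-s)g(z)\in\Omega_i$ as $s\uparrow1$. Let $\psi$ be a unit left eigenvector for $s$. Summing the series for (2) gives $P=\beta\psi\psi^\top+O(1)$ with $\beta\to\infty$. Controllability keeps $\psi^\top B_0$ away from zero. Hence $L^+$ tends to $-\psi^\top A_0/(\psi^\top B_0)$, with $\psi$ evaluated at $s=1$.

This limit agrees with the limit of $L$ on the invariant hyperplane $\ker\psi^\top$, and it moves the remaining eigenvalue to zero. Thus $z^{i+1}g(z)\in\Omega_{i+1}$.

In particular, $\rho(M(L^{(n-1)}))$ can be arbitrarily close to one. Both claims follow, since (2) gives $\rho(M(L))\le1-\lambda_{\min}(Q)/\|P\|$. ∎

### B. A system without a uniform discount threshold

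Consider the reachable system with inputs $(v,u)$ given by
$$x_1'=x_2+\tfrac35x_1d,\qquad x_2'=v+\tfrac35x_2d,\qquad y'=(\tfrac14y+u)d. \tag{10}$$
The zero gain is admissible. So is the optimal gain for all $\gamma$ close to one.

**Theorem 4.** For system (10), every $\gamma\in[1/2,1)$ and every $N$, there is an admissible $L^{(0)}$ such that $L^{(1)},\dots,L^{(N)}$ are all inadmissible.

*Proof.* Put $c=3/5$ and $g=\gamma/(1-\gamma c^2)$. For a number $\kappa$ chosen below, put $\xi=x_2-\kappa x_1$ and consider the policies
$$v=\ell x_2,\qquad u=Ky+\Lambda\xi,\qquad-\tfrac14<K\le0.$$
Their closed loops are block triangular. Such a policy is admissible exactly when $|\ell|<4/5$, and feasible exactly when $g\ell^2<1$.

Its cost has the form $x^\top Xx+2by\xi+ay^2$, where $x=(x_1,x_2)$. Equations (2) and (3) give
$$a=\frac{1+K^2}{1-\gamma(K+\frac14)^2},\qquad K^+=-\frac{\gamma a}{4(1+\gamma a)},$$
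$$\Lambda^+=-\frac{\gamma cb}{1+\gamma a}=\frac{\gamma c(K^+-K)}{1-\gamma c(K+\frac14)}\Lambda. \tag{11}$$
Put $\lambda=(1+\gamma a)(\Lambda^2-2\Lambda\Lambda^+)$. By (11), $|\Lambda^+|\le\frac3{17}|\Lambda|$, so $\lambda\ge\Lambda^2/2$.

The entries of $\widetilde X=(1-\gamma c^2)X$ are
$$\widetilde X_{11}=1+\lambda\kappa^2,\qquad\widetilde X_{12}=-\lambda\kappa,\qquad\widetilde X_{22}=\lambda+\frac{1+\ell^2+g+g\lambda(\kappa-\ell)^2}{1-g\ell^2}.$$
The improved policy thus has the same form, with $\ell^+=-g\widetilde X_{12}/(1+g\widetilde X_{22})$. For $\kappa,\lambda>0$, this reads
$$\frac\kappa{\ell^+}=1+\frac{g(\kappa-\ell)^2+(1+g+1/g)/\lambda}{1-g\ell^2}. \tag{12}$$

Since $\gamma<1$, we have $g(4/5)^2<1$. Choose $\tau>0$ so small that $\kappa=4/5+\tau$ satisfies
$$g\kappa^2<1,\qquad\frac{4g\kappa\tau^2}{1-g\kappa^2}<\frac\tau2.$$
By (12), there is $\bar\Lambda$ such that
$$\ell\in[\kappa-2\tau,\kappa],\quad|\Lambda|\ge\bar\Lambda\quad\Longrightarrow\quad\ell^+\in(4/5,\kappa). \tag{13}$$

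Start with $\ell_0=4/5-\tau$ and $K_0=0$. This gain is admissible for every $\Lambda_0$. Write $\Delta_i=K_{i+1}-K_i$. Then $1\le a_i\le16/15$ and $|\Delta_0|\ge1/12$. Equations (5) and (6) give $a_i-a_{i+1}\ge(1+\gamma a_i)\Delta_i^2$. Therefore
$$\Delta_{i+1}=\frac{\gamma(a_i-a_{i+1})}{4(1+\gamma a_i)(1+\gamma a_{i+1})}\ge\frac{\Delta_i^2}{13}.$$
It follows that $|\Delta_i|\ge13\cdot156^{-2^i}$. By (11), $|\Lambda_{i+1}|\ge0.3|\Delta_i||\Lambda_i|$, so $|\Lambda_i|\ge156^{-2^i}|\Lambda_0|$.

Take $\Lambda_0=156^{2^N}\bar\Lambda$. Then (13) gives $\ell_i>4/5$ for $1\le i\le N$. ∎

**Remark 3.** For each fixed admissible $L^{(0)}$, a sufficiently large discount factor keeps all iterates admissible, as stated in [3, Lemma 6]. Theorem 4 shows that the threshold must in general depend on $L^{(0)}$, even if any fixed number of initial iterates is disregarded. By Theorem 2, the latter phenomenon needs at least two inputs.

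### C. A system that needs logarithmically many iterations

Let $\tau=\sqrt{402}-20\in(0,1/20)$, so that $\tau^2+40\tau=2$. Let $K_\diamond\in(1/4,1/3)$ solve
$$(1-2\tau)(1-3K_\diamond^2)=2K_\diamond(1+2\tau). \tag{14}$$
Such a root exists because the difference of the two sides changes sign on this interval. Put $\alpha=1/(9K_\diamond)<4/9$, $\alpha_1=\alpha$ and $\alpha_2=-\alpha$.

Consider the system with seven states and inputs $(v_1,v_2,u)$ given by
$$\begin{aligned}
s_1'&=s_1+v_1+(y-u)d,& e_1'&=v_1,& z_1'&=\alpha z_1+e_1d,\\
s_2'&=s_2+v_2+(y+u)d,& e_2'&=v_2d,& z_2'&=-\alpha z_2+e_2d,\\
y'&=u.
\end{aligned}\tag{15}$$

In (11), the large gain $\Lambda$ shrinks by a factor proportional to $K^+-K$. System (15) is designed to keep the corresponding gain $K$ oscillating, so that this factor stays away from zero.

**Theorem 5.** For system (15) with $\gamma=1$, there are $c>0$ and admissible initial gains with $\|P^{(0)}\|$ arbitrarily large such that
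$$\|P^{(i)}\|\ge\|P^{(0)}\|^{1/2}\qquad\text{for }0\le i\le c\log\|P^{(0)}\|.$$

*Proof.* *Step 1: the exact recursion.* Consider the policies
$$v_j=-\epsilon_js_j,\qquad u=Ky+\Lambda_1z_1+\Lambda_2z_2,\qquad|K|<1.$$
Seek the cost in the form
$$\pi_1s_1^2+\pi_2s_2^2+ay^2+2yb^\top z+z^\top Sz+e^\top(I+S)e.$$
The $(y,z)$ block is the cost matrix of the Schur system $y'=u$, $z_j'=\alpha_jz_j$, with one step cost
$$y^2+\|z\|^2+u^2+\pi_1(y-u)^2+\pi_2(y+u)^2.$$
Hence a solution with $\pi_1,\pi_2>0$ is positive definite, and it proves that the policy is admissible.

Put
$$H=1+\pi_1+\pi_2+a,\qquad K^+=\frac{\pi_1-\pi_2}H,\qquad r_j=\frac{\alpha_j(K^+-K)}{1-\alpha_jK}.$$
Comparing coefficients in (2) gives $b_j=H(K-K^+)\Lambda_j/(1-\alpha_jK)$ and
$$\begin{aligned}
\pi_j\epsilon_j(2-\epsilon_j)&=1+(2+S_{jj})\epsilon_j^2,\\
(1-K^2)H&=2+2(1-K)\pi_1+2(1+K)\pi_2,\\
(1-\alpha^2)S_{jj}&=1+H\Lambda_j^2(1-2r_j).
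\end{aligned}$$
The entry $S_{12}$ does not occur in these equations because $\mathrm E(e_1'e_2')=0$. Improvement preserves the form of the policy, with gain $K^+$ and
$$\epsilon_j^+=\frac{\pi_j}{2+S_{jj}+\pi_j},\qquad\Lambda_j^+=r_j\Lambda_j.$$
The recursion for $(K,\epsilon_j,\Lambda_j^2)$ is unchanged if the indices $1,2$ are exchanged and the signs of $K,K^+$ are reversed.

*Step 2: rescaling.* Set
$$\epsilon_j=\delta h_j,\quad\Lambda_j^2=\ell_j/\delta,\quad\pi_j=\hat\pi_j/\delta,\quad H=\hat H/\delta,\quad2+S_{jj}=\sigma_j/\delta^2.$$
The evaluation equations become
$$\begin{aligned}
\hat\pi_jh_j(2-\delta h_j)&=1+\sigma_jh_j^2,\\
(1-K^2)\hat H&=2\delta+2(1-K)\hat\pi_1+2(1+K)\hat\pi_2,\\
(1-\alpha^2)(\sigma_j-2\delta^2)&=\delta^2+\hat H\ell_j(1-2r_j).
\end{aligned}\tag{16}$$
They are linear in $(\hat\pi,\hat H,\sigma)$, since
$$\hat H(1-2r_j)=\frac{\hat H(1+\alpha_jK)-2\alpha_j(\hat\pi_1-\hat\pi_2)}{1-\alpha_jK}. \tag{17}$$
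The updates are
$$K^+=\frac{\hat\pi_1-\hat\pi_2}{\hat H},\qquad h_j^+=\frac{\hat\pi_j}{\sigma_j+\delta\hat\pi_j},\qquad\ell_j^+=r_j^2\ell_j.$$
One iteration, followed by the symmetry and a change of scale, is the map
$$\Psi(\delta,K,h_1,h_2,\ell_1,\ell_2)=\Big(20\delta,\,-K^+,\,\frac{h_2^+}{20},\,\frac{h_1^+}{20},\,20\ell_2^+,\,20\ell_1^+\Big).$$

*Step 3: a fixed point at $\delta=0$.* Take $K=K_\diamond$ and
$$h_1=1,\quad h_2=\tau,\quad\sigma_1=2\sigma_2=\frac1{1-\tau^2},\quad\hat\pi_1=20\tau\sigma_1,\quad\hat\pi_2=20\sigma_2.$$
The first line of (16) holds because $\tau^2+40\tau=2$. Define $\hat H$ by the second line. Then (14) gives $K^+=-K_\diamond$, so $r_1=-1/4$ and $r_2=1/5$.

Define $\ell_j>0$ by the third line. This gives $\ell_1/\ell_2=4/5$. Therefore
$$h_1^+=20h_2,\qquad h_2^+=20h_1,\qquad20\ell_2^+=\ell_1,\qquad20\ell_1^+=\ell_2,$$
as required for a fixed point.

The linear system (16) is nonsingular at this point. To see this, note that
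$$\hat H=\frac{2\hat\pi_1}{1+K_\diamond}+\frac{2\hat\pi_2}{1-K_\diamond}.$$
Each coefficient of $\hat\pi$ in the numerator of (17) is thus at least $\frac32\cdot\frac89-2\alpha>0$. Eliminating $\hat H$ and $\sigma$ leaves $\hat\pi=f+J\hat\pi$, where $f$ and $J$ have positive entries. Our positive solution satisfies $J\hat\pi<\hat\pi$ entrywise, so the spectral radius of $J$ is less than one.

*Step 4: nearby trajectories.* It follows that $\Psi$ is smooth on a closed ball of some radius $\zeta\in(0,1)$ about the fixed point. Let $\Gamma\ge20^3$ be a Lipschitz constant there. Shrink the ball so that $|K|<1$ and all $h_j,\ell_j,\hat\pi_j,\sigma_j$ stay positive.

Every point of the ball with $\delta>0$ represents an admissible policy, by Step 1. Its cost satisfies $\|P\|\asymp\operatorname{tr}P\asymp\delta^{-2}$.

Start from the fixed point with only its first coordinate changed, to a small $\delta_0>0$. After $i$ steps, the distance from the fixed point is at most $\Gamma^i\delta_0$, provided that $i\le\log(\zeta/\delta_0)/\log\Gamma$. For these $i$,
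$$\|P^{(i)}\|\asymp(20^i\delta_0)^{-2}\ge\delta_0^{-4/3}.$$
Since $\|P^{(0)}\|\asymp\delta_0^{-2}$, letting $\delta_0\to0$ proves the theorem. ∎

**Remark 4.** By Theorem 5 and Lemma 1, the worst-case number of iterations needed for a fixed accuracy on system (15) has exact order $\log\|P^{(0)}\|$. The logarithmic dependence given by linear convergence therefore cannot be improved for all systems, even if the constants may depend on the system.

## VI. Conclusions

The dependence of exact PI on its initial gain has been studied for a fixed stabilizable system with positive definite weights. For a fixed accuracy, the iteration count is bounded under (C1) and at most doubly logarithmic in the initial cost under the generic condition (C2). It is logarithmic for some systems. Under (C1), or with a single input, one discount threshold guarantees admissibility from iteration $n$ onward. A two-input system shows that no such guarantee holds in general. Whether (C2) already implies a uniformly bounded iteration count remains open, as does the size of the constants.
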